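# The Optimal Sample Size for Jointly Convex Gaussian Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the empirical approximation of convex programs with $p$ variables, a compact domain and a chance constraint that is jointly convex in the decision and in a normal vector of any dimension. The risk level $\alpha$ is at most $1/10$, and ties are broken by the norm. For every feasible program of this kind, $O\big((p\eta^{-3/2}+\eta^{-2}\log(1/\beta))/\alpha\big)$ observations yield, with probability $1-\beta$, a decision that costs no more than the optimum and has risk at most $(1+\eta)\alpha$. No smoothness, growth or Slater condition is needed. For small $\eta$ and $\beta$ this order is optimal among all procedures that see only the sampled constraints, whereas order $p\eta^{-2}/\alpha$ is necessary if the noise is merely log-concave. If the constraint is active on a range of levels around $\alpha$ and $k=n\alpha$ observations may be violated, the risk of the empirical solution asymptotically follows the law of a one-dimensional sample quantile, provided $p=o(k^{1/4})$. The exponent $1/4$ is sharp.

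**AMS Subject Classification:** Primary: 90C15; Secondary: 62C20, 60E15

**Key words:** chance constraints, stability, empirical distribution, sample size, Ehrhard's inequality.

## 1. Introduction

This paper determines how many observations are needed to solve the program

$$(P_\alpha)\qquad \min_{x\in\Gamma(\alpha)}f(x),\qquad \Gamma(\alpha)=\{x\in G\mid V(x)\le\alpha\},\qquad V(x)=P\{(x,Z)\notin K\}.$$

Unless stated otherwise, we make two assumptions.

**(C)** $G\subset R^p$ is nonempty, compact and convex, $f:R^p\to R$ is convex, and $K\subset R^p\times R^m$ is closed and convex.

**(N)** $Z$ is normally distributed in $R^m$.

After an affine substitution in $K$, the law $\gamma$ of $Z$ is standard normal. Put $A(x)=\{z\mid(x,z)\in K\}$ and $K(z)=\{x\mid (x,z)\in K\}$. Prékopa's inequality [16] states that
$$\gamma((1-u)A+uB)\ge\gamma(A)^{1-u}\gamma(B)^u\qquad(A,B\text{ closed and convex},\ 0<u<1).\tag{1}$$
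Hence $1-V$ is log-concave. It is upper semicontinuous as well, so $\Gamma(\alpha)$ is compact and convex.

Given independent copies $Z_1,\dots,Z_n$ of $Z$, the approximate problem is

$$(P_{n,\alpha})\qquad \min_{x\in\Gamma_n(\alpha)}f(x),\qquad \Gamma_n(\alpha)=\{x\in G\mid V_n(x)\le\alpha\},\qquad V_n(x)=\frac1n\,\#\{i\mid x\notin K(Z_i)\}.$$

It uses only the sets $K(Z_i)$. Neither $K$ nor $m$ has to be known, and so the model is nonparametric.

**Example 1:** Consider constraints $h_j(x)\ge Y_j$ with concave $h_j$ and $Y_j=\psi_j(Z)$, where the $\psi_j$ are unknown convex functions. This includes correlated normal and log-normal right-hand sides. It also includes every Gaussian copula whose marginals have nonincreasing hazard rates, such as exponential or Pareto marginals. For $h_j(x)=x_j$, the set $\Gamma_n(\alpha)$ is a level set of the empirical distribution function of $Y$.

We write $x\preceq y$ if $(f(x),\|x\|)\le(f(y),\|y\|)$ lexicographically, and $x\prec y$ for strict inequality. The sets $\{x\mid x\preceq y\}$ and $\{x\mid x\prec y\}$ are convex, and every nonempty compact convex set has exactly one least element. Let $x_0(\alpha)$ be the least element of $\Gamma(\alpha)$, and $v(\alpha)=f(x_0(\alpha))$. Let $x_n(\alpha)$ be any least element of $\Gamma_n(\alpha)$, chosen measurably (see [17]). We compare decisions by
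$$\Delta(x,y)=\gamma\big(A(x)\,\triangle\,A(y)\big),$$
the probability that exactly one of them satisfies the constraint.

Vogel [22] proved that empirical solution sets leave a fixed neighbourhood of the true solution set with exponentially small probability. For level sets of distribution functions, her bound for a Hausdorff deviation $\delta$ has an exponent of order $n\delta^{2p}$. Her distributional results for empirical approximations require a deterministic feasible set. Henrion and Römisch [10] obtained Hölder stability of the solutions under Slater and strong concavity conditions.

Luedtke and Ahmed [13], Calafiore [3], and Campi and Garatti [5] gave finite-sample bounds. The bound of [5] holds for any distribution. To guarantee cost at most $v(\alpha)$ and risk at most $(1+\eta)\alpha$, it asks for a sample size of order $(p\log(1/\eta)+\log(1/\beta))/(\alpha\eta^2)$. Sharper feasibility bounds are known for special rules of discarding observations [6], [18], but these rules do not solve $(P_{n,\alpha})$. The papers [1], [7] treat the limit $\alpha\to0$.

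We show that under (C) and (N) the dimension costs only $p\eta^{-3/2}$ instead of $p\eta^{-2}$ (Theorem 1). Thus the dimension contributes $\alpha(p/n\alpha)^{2/3}$ to the excess risk. Section 3 identifies the distribution of $V(x_n)$. Section 4 shows that these results are sharp, and that log-concavity, which suffices for convexity of $(P_\alpha)$, does not suffice for the faster rate.

The exponent $2/3$ is familiar from cube root asymptotics [11] and from classification under a margin condition [14], [15]. There a quadratic growth condition is assumed. Here it holds automatically, with an absolute constant, as a consequence of Ehrhard's inequality.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 2. Sample Size and Stability

**Theorem 1:** *In addition to* (C) *and* (N), *assume:*

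(A 1.1) $0<\alpha\le1/10$ *and* $\Gamma(\alpha)\ne\emptyset$.

(A 1.2) $0<\eta\le1$, $0<\beta\le1/2$ *and, with a sufficiently large absolute constant $C$,*
$$n\ge\frac C\alpha\left(\frac p{\eta^{3/2}}+\frac{\log(1/\beta)}{\eta^2}\right).$$

*Put $\alpha'=(1+\eta/4)\alpha$. Then, with probability at least $1-\beta$, the set $\Gamma_n(\alpha')$ is nonempty and $x_n=x_n(\alpha')$ satisfies*
$$f(x_n)\le v(\alpha),\qquad V(x_n)\le(1+\eta)\alpha,\qquad \Delta(x_n,x_0(\alpha))\le4\alpha\sqrt\eta .$$

The next example shows that some rule for breaking ties is necessary, and that the proof cannot rest on a uniform bound for $V_n-V$.

**Example 2:** Let $G$ be the unit disc, $f=0$, and let $u_1,\dots,u_m$ be distinct unit vectors. Define $K$ by $z_j\le M(1-\langle u_j,x\rangle)$, $j=1,\dots,m$. Then $V(u_j)\ge1/2$, while $V(0)\le\alpha$ for large $M$. As $M\to\infty$, the probability that some $u_j$ satisfies all $n$ sampled constraints tends to $1-(1-2^{-n})^m$. For large $m$ this is close to $1$.

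We prepare the proof with four lemmas. The first uses the inequality of Ehrhard [9] in the form proved by Borell [2]: for closed sets $S,T$ of positive measure,
$$\Phi^{-1}\!\big(\gamma(\tfrac12S+\tfrac12T)\big)\ge\tfrac12\Phi^{-1}(\gamma(S))+\tfrac12\Phi^{-1}(\gamma(T)).\tag{2}$$
We apply it to a union and an intersection. This device is the Dyson transform of additive number theory (see [20]). Its use here was suggested by the infinitesimal form of (2) due to Kolesnikov and Milman [12].

**Lemma 1:** *Let $A,B\subset R^m$ be closed and convex, with $\gamma(A)=1-a$, $a\le1/8$. Suppose that $r:=\gamma(A)-\gamma(B)\ge0$ and $\gamma(\frac12A+\frac12B)\le\gamma(A)$. Then*
$$\gamma(A\triangle B)\le r+3\sqrt{ar}.$$

**Proof.** Put $g=\gamma(B\setminus A)\le a$. Then $\gamma(A\setminus B)=g+r$, and it suffices to show $g^2\le2ar$. We may assume $g>0$. If $\gamma(A\cap B)=0$, then $r\ge1-2a\ge g$ and the claim follows.

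Otherwise write $\gamma(A)=\Phi(y)$ and $\gamma(A\cup B)=\Phi(y+s)$, where $y>1$. Since
$$(A\cup B)+(A\cap B)\subset A+B,$$
inequality (2) gives $s<\infty$ and $\gamma(A\cap B)\le\Phi(y-s)$. Therefore
$$g=\int_0^s\varphi(y+u)\,du,\qquad g+r\ge\int_0^s\varphi(y-u)\,du=\int_0^se^{2yu}\varphi(y+u)\,du .$$
The function $g(u)=\Phi(y+u)-\Phi(y)$ satisfies $g(u)\le u\varphi(y)$. Hence
$$r\ge2y\int_0^su\,\varphi(y+u)\,du\ge\frac{2y}{\varphi(y)}\int_0^sg(u)g'(u)\,du=\frac{y\,g^2}{\varphi(y)}.$$
Finally, the Mills ratio bound $a\ge y\varphi(y)/(1+y^2)$ gives $\varphi(y)/y\le2a$. ∎

**Lemma 2:** *Let $0<a\le1/8$, $\Gamma(a)\neq\emptyset$ and $x_0=x_0(a)$. Put $L=\{x\in G\mid x\preceq x_0\}$ and $\rho(x)=V(x)-V(x_0)$.*

(i) *Every $x\in L\setminus\{x_0\}$ has $V(x)>a$. If one such point has $V(x)<1$, then $V(x_0)=a$.*

(ii) *Every $x\in L$ satisfies $\Delta(x,x_0)\le\rho(x)+3\sqrt{a\rho(x)}$.*

**Proof.** A point of $L\cap\Gamma(a)$ is a least element of $\Gamma(a)$ and so equals $x_0$. If $x\in L\setminus\{x_0\}$ and $0<u<1$, convexity of $L$ and (1) give
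$$1-a>1-V((1-u)x_0+ux)\ge(1-V(x_0))^{1-u}(1-V(x))^u .$$
Letting $u\to0$ proves (i). In particular $x_0$ minimizes $V$ on $L$. As $\frac12A(x_0)+\frac12A(x)\subset A(\frac12x_0+\frac12x)$, Lemma 1 applies to $A(x_0)$ and $A(x)$ and gives (ii). ∎

The next lemma bounds covering numbers for $\Delta$ independently of $m$ and $K$.

**Lemma 3:** *Let $D\subset G$ be nonempty and convex. Suppose that $V(x)\le3/8$, $|V(x)-V(w)|\le r$ and $\Delta(x,w)\le\delta$ for all $x,w\in D$. For $0<u<1$ there is a set $N\subset D$ with $\#N\le(6/u)^p$ such that every $x\in D$ has some $y\in N$ with $\Delta(x,y)\le8u\delta+r$.*

**Proof.** We work in the affine hull of $D$, whose dimension $p'$ may be assumed positive. As in [19],
$$\int_D\operatorname{vol}(D\cap(2z-D))\,dz=2^{-p'}\operatorname{vol}(D)^2 .$$
So we can place the origin in $D$ in such a way that $S=D\cap(-D)$ has volume at least $2^{-p'}\operatorname{vol}(D)$.

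Let $N\subset D$ be maximal subject to $y-y'\notin uS$ for distinct $y,y'\in N$. The sets $y+\frac u2S$ are disjoint and lie in $(1+\frac u2)D$, whence $\#N\le(6/u)^p$. Given $x\in D$, apply maximality to $(1-u)x\in D$. We obtain $y\in N$ of the form $y=(1-u)x+uw$ with $w\in D$.

By convexity of $K$,
$$A(x)\cap A(y)\supset(1-u)A(x)+u\,(A(x)\cap A(w)).$$
Put $q=\gamma(A(x)\cap A(w))/\gamma(A(x))\ge1/4$. From (1),
$$\gamma(A(x)\setminus A(y))\le\gamma(A(x))(1-q^u)\le u\,\gamma(A(x))\,\frac{1-q}q\le4u\delta .$$
The assertion follows from $\Delta(x,y)=2\gamma(A(x)\setminus A(y))+V(x)-V(y)$. ∎

Let $\gamma_n$ be the empirical measure, and write $\gamma h=\int h\,d\gamma$. If $|h|\le1$ and $0<\lambda\le1/2$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ yields
$$E\exp\big(\lambda(h(Z)-\gamma h)\big)\le\exp(\lambda^2\gamma h^2).\tag{3}$$
Consequently
$$P\Big\{(\gamma_n-\gamma)h>\lambda\,\gamma h^2+\frac t{\lambda n}\Big\}\le e^{-t}.\tag{4}$$

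We need a version of (4) at points that depend on the sample. For $J\subset\{1,\dots,n\}$ let $x_J$ be the least element of $G\cap\bigcap_{i\in J}K(Z_i)$, when this set is nonempty. Call $x$ *$k$-basic* if $x=x_T$ for $T=\{i\mid x\in K(Z_i)\}$ and $n-\#T\le k$. Every $x_n(\alpha)$ is $n\alpha$-basic.

The following proof combines the Helly argument of the scenario approach [4] with the subsampling idea of Clarkson and Shor [8].

**Lemma 4:** *Let $k\ge2p$, $0<\lambda\le1/2$ and $t>0$, and put $Q=p\log(k/p)+4p$. Let $h_x(z)\in[-1,1]$ be a Borel function of $(x,z)$. With probability at least $1-e^{-t}$, every $k$-basic point $x$ satisfies*
$$(\gamma_n-\gamma)h_x\le2\lambda\,\gamma h_x^2+\frac{2(Q+t)}{\lambda n}.$$

**Proof.** Draw $J$ independently of the sample, including each index independently with probability $q=p/k\le1/2$. Put
$$\Xi=\exp\Big(\lambda\sum_{i\notin J}\big(h_{x_J}(Z_i)-\gamma h_{x_J}\big)-n\lambda^2\gamma h_{x_J}^2\Big),$$
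and $\Xi=0$ if $x_J$ does not exist. Conditioning on $J$ and $(Z_i)_{i\in J}$ and using (3), we get $E\,\Xi\le1$. So $\bar\Xi=E(\Xi\mid Z_1,\dots,Z_n)$ is at most $e^t$ with probability at least $1-e^{-t}$.

Fix such a sample and a $k$-basic point $x=x_T$. The convex sets $\{y\in G\mid y\prec x\}$ and $K(Z_i)$, $i\in T$, have no common point. By Helly's theorem, at most $p+1$ of them already have no common point. The first set is among these, because the others contain $x$. Hence there is $I\subset T$ with $\#I\le p$ such that $x_J=x$ whenever $I\subset J\subset T$. This event has probability at least
$$q^p(1-q)^k\ge(p/k)^pe^{-2p}.$$
Put $c_i=h_x(Z_i)-\gamma h_x\in[-2,2]$. Conditionally on this event, the mean of $\sum_{i\notin J}c_i$ equals
$$(1-q)\sum_{i=1}^nc_i+q\sum_{i\notin T}c_i-(1-q)\sum_{i\in I}c_i\ \ge\ (1-q)\,n(\gamma_n-\gamma)h_x-4p .$$
Jensen's inequality now gives
$$t\ge\log\bar\Xi\ge\lambda(1-q)\,n(\gamma_n-\gamma)h_x-n\lambda^2\gamma h_x^2-Q,$$
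which implies the claim. ∎

The lemmas combine, by localization and chaining as in [15], to the following estimate.

**Proposition 1:** *There is an absolute constant $C_1$ with the following property. Let $0<a\le1/8$, $\Gamma(a)\ne\emptyset$, $x_0=x_0(a)$, $t\ge1$ and*
$$\varepsilon:=C_1a\Big(\frac{p+t}{na}\Big)^{2/3}\le a .$$
*With probability at least $1-e^{-t}$, every $2na$-basic point $x\preceq x_0$ satisfies $V(x)\le3a$ and*
$$V(x)-V(x_0)\le2\big(V_n(x)-V_n(x_0)\big)+\varepsilon .$$

**Proof.** We use the notation of Lemmas 2 and 4 with $k=2na$. The constants $C$ below do not depend on $C_1$. Put $\mu=(p+t)/(na)\le1$ and $W=V-V_n$. Since $s(\log(2/s)+4)\le5s^{2/3}$ on $(0,1]$, we have $Q/n\le5a\mu^{2/3}$.

*Step 1.* Apply Lemma 4 to $h_x=1_{A(x)}-1$, with $\lambda=1/10$ and with $t+1$ in place of $t$. Outside an event of probability $e^{-t-1}$, all $k$-basic points satisfy
$$\tfrac45V(x)\le2a+120a\mu^{2/3}.$$
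For $C_1\ge300$ this gives $V(x)\le3a$.

*Step 2.* Fix an integer $l\ge0$ with $r:=2^l\varepsilon\le6a$. Put $s=t+l+3$, so that $(p+s)/n\le3\cdot2^la\mu$. Consider the convex set
$$D=\{x\in L\mid V(x)\le3a,\ \rho(x)\le r\}.$$
We claim that, outside an event of probability $2e^{-s}$,
$$W(x)-W(x_0)\le r/4\qquad\text{for all $k$-basic }x\in D.\tag{5}$$

By Lemma 2 the $\Delta$-diameter of $D$ is at most $\delta=12\sqrt{ar}$, and $\delta\ge4r$. Let $j^*$ be the least integer with $2^{-j^*}\delta\le r$. Then $r\le2^{1-j}\delta$ for $j\le j^*$. For $1\le j\le j^*$, Lemma 3 provides sets $N_j\subset D$ and Borel maps $\pi_j:D\to N_j$ with
$$\#N_j\le e^{3jp},\qquad\Delta(x,\pi_jx)\le10\cdot2^{-j}\delta .$$
The constant map $\pi_0=x_0$ satisfies the last bound too.

Apply (4) to $1_{A(y)}-1_{A(\pi_{j-1}y)}$ for each $y\in N_j$, with $\lambda_j=2^{j/2}r/(400\delta)\le1/2$ and $t_j=s+4jp$. The exceptional probabilities add up to at most $e^{-s}$. Summing along the chain from $y\in N_{j^*}$ to $x_0$, we obtain
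$$W(y)-W(x_0)\le\sum_{j=1}^{j^*}\Big(20\lambda_j2^{-j}\delta+\frac{t_j}{\lambda_jn}\Big)\le\frac r8+C\,\frac{\delta(p+s)}{rn}\le\frac r8+\frac{Cr}{C_1^{3/2}} .$$
The last step uses $(r/a)^{3/2}=2^{3l/2}C_1^{3/2}\mu$.

For the remaining link put $h_x=1_{A(x)}-1_{A(\pi_{j^*}x)}$ if $x\in D$, and $h_x=0$ otherwise. Then $\gamma h_x^2\le10r$. By Lemma 4 with $\lambda=1/400$, outside an event of probability $e^{-s}$ all $k$-basic $x\in D$ satisfy
$$W(x)-W(\pi_{j^*}x)\le\frac r{20}+\frac{800(Q+s)}n\le\frac r{20}+\frac{Cr}{C_1}.$$
For large $C_1$ the two estimates give (5).

*Step 3.* The exceptional probabilities of Step 1 and of all $l$ in Step 2 add up to less than $e^{-t}$. Outside these events, let $x\in L$ be $k$-basic. Choose the least $l$ with $\rho(x)\le r=2^l\varepsilon$. Then $r\le\max\{\varepsilon,2\rho(x)\}\le6a$, and (5) yields
$$V_n(x)-V_n(x_0)=\rho(x)-\big(W(x)-W(x_0)\big)\ge\tfrac12\rho(x)-\tfrac14\varepsilon .\qquad∎$$

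**Proof of Theorem 1.** Take $a=\alpha$, $x_0=x_0(\alpha)$ and $t=\log(3/\beta)$. By (A 1.2), the number $\varepsilon$ in Proposition 1 is at most $\eta\alpha/4$. By (A 1.2) and (4) with $\lambda=\eta/16$,
$$|V_n(x_0)-V(x_0)|\le\eta\alpha/8$$
outside an event of probability $2e^{-t}$. With probability at least $1-\beta$, both this inequality and the conclusion of Proposition 1 hold.

In that case $x_0\in\Gamma_n(\alpha')$. So $x_n$ exists, $x_n\preceq x_0$, and $f(x_n)\le v(\alpha)$. If $x_n=x_0$, we are done. Otherwise $V(x_n)\le3\alpha<1$, and Lemma 2(i) gives $V(x_0)=\alpha$. Thus
$$V(x_n)-\alpha\le2\Big(\frac{\eta\alpha}4+\frac{\eta\alpha}8\Big)+\frac{\eta\alpha}4=\eta\alpha .$$
The bound for $\Delta$ follows from Lemma 2(ii). ∎

For the deviation probabilities studied in [22], measured in $\Delta$, we obtain an exponent that is free of the dimension.

**Corollary 1:** *Assume* (C), (N), $0<\alpha\le1/10$ *and* $\Gamma(\alpha/2)\neq\emptyset$. *If $0<\varepsilon\le1$ and $n\alpha\varepsilon^3\ge Cp$, then*
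$$P\{\Gamma_n(\alpha)=\emptyset\ \text{ or }\ \Delta(x_n(\alpha),x_0(\alpha))>\varepsilon\alpha\}\le2e^{-cn\alpha\varepsilon^4}.$$

**Proof.** Put $\eta=\varepsilon^2/36$, $a=\alpha/(1+\eta/4)$ and $\beta=e^{-cn\alpha\varepsilon^4}$. We may assume $\beta\le1/2$. Theorem 1 at level $a$ gives $\Delta(x_n(\alpha),x_0(a))\le4a\sqrt\eta$ with probability at least $1-\beta$. Since $x_0(\alpha)\preceq x_0(a)$, Lemma 2 gives $\Delta(x_0(\alpha),x_0(a))\le2a\sqrt\eta$. ∎

## 3. Distribution of the Violation Probability

Consider the single constraint $x\ge Y$, with continuously distributed $Y$, and $f(x)=x$ on the real line. If $k=n\alpha$ is an integer, then $V(x_n(\alpha))$ is distributed as the $(k+1)$-st smallest of $n$ uniform variables. We denote this variable by $U$. It has the beta distribution with parameters $k+1$ and $n-k$.

The same law governs the general problem. We set $V(x_n)=1$ if $\Gamma_n(\alpha)$ is empty.

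**Theorem 2:** *In addition to* (C) *and* (N), *assume:*

(A 2.1) $0<\alpha\le1/10$, *and $k=n\alpha$ is an integer.*

(A 2.2) $\Gamma(a)\ne\emptyset$ *and* $V(x_0(a))=a$ *for all* $a\in[\alpha/2,5\alpha/4]$.

*Then $x_n=x_n(\alpha)$ satisfies*
$$\sup_b\big|P\{V(x_n)\ge b\}-P\{U\ge b\}\big|\le C\,\frac{(p+\log k)^{2/3}}{k^{1/6}} .$$
*In particular, along any sequence of such problems with $p=o(k^{1/4})$, the variable $\sqrt{n/(\alpha(1-\alpha))}\,(V(x_n)-\alpha)$ is asymptotically standard normal.*

**Proof.** We may assume that $k$ is large and $p+\log k\le k^{1/4}$, since otherwise the bound is trivial. Let $j_0,\dots,j_1$ be the integers in $[k/2,5k/4]$. Put
$$a_j=j/n,\qquad y_j=x_0(a_j),\qquad t=3\log k,\qquad\varepsilon=2C_1\alpha\Big(\frac{p+t}k\Big)^{2/3}.$$
Note that $y_{j+1}\preceq y_j$ and $V(y_j)=a_j$. On an event $\Omega_0$ of probability at least $1-(2k+2)e^{-t}\ge1-1/k$, the following statements hold.

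(a) If $x_n\preceq y_j$, then $V(x_n)-a_j\le2(\alpha-V_n(y_j))+\varepsilon$. This is Proposition 1 at the levels $a_j$.

(b) $V_n(y_{j+1})-V_n(y_j)\le\varepsilon$ for $j_0\le j<j_1$. Indeed, Lemma 2 gives $\Delta(y_j,y_{j+1})\le5\alpha k^{-1/2}$. So (4) with $\lambda=k^{-1/4}$ bounds the difference by $(6+t)\alpha k^{-3/4}\le\varepsilon$.

(c) $V_n(y_{j_0})\le\alpha<V_n(y_{j_1})$. This follows from (4) with $\lambda=1/20$.

We claim that for every index $i$,
$$\Omega_0\cap\{V(x_n)\ge a_i+3\varepsilon\}\ \subset\ \{V_n(y_i)\le\alpha\}\ \subset\ \{V(x_n)\ge a_i\}.\tag{6}$$
The second inclusion follows from Lemma 2(i), because $V_n(y_i)\le\alpha$ implies $x_n\preceq y_i$.

For the first, let $j$ be the largest index with $V_n(y_j)\le\alpha$. By (c) it exists and is less than $j_1$. Then $x_n\preceq y_j$, and $V_n(y_j)>\alpha-\varepsilon$ by (b). So (a) gives $V(x_n)\le a_j+3\varepsilon$. If $V(x_n)\ge a_i+3\varepsilon$, then $i\le j$ and hence $x_n\preceq y_i$. Now (a) at the index $i$ forces $V_n(y_i)\le\alpha$. This proves (6).

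Since $nV_n(y_i)$ is binomial with parameters $n$ and $a_i$, the middle event in (6) has probability $P\{U\ge a_i\}$. By Stirling's formula the density of $U$ is at most $Cn/\sqrt k$. Rounding to the grid, we find for $b\in[a_{j_0}+3\varepsilon,a_{j_1}]$ that
$$\big|P\{V(x_n)\ge b\}-P\{U\ge b\}\big|\le\frac{Cn}{\sqrt k}\Big(3\varepsilon+\frac1n\Big)+\frac1k .$$
This is of the asserted order. By (c), both $P\{U<a_{j_0}\}$ and $P\{U\ge a_{j_1}\}$ are at most $1/k$, so monotonicity covers the other values of $b$. The last assertion follows from the central limit theorem for the binomial distribution. ∎

## 4. Lower Bounds

A *procedure* is a measurable, possibly randomized, rule that receives $G,f,\alpha,\eta,\beta$ and the sets $K(Z_1),\dots,K(Z_n)$, and returns a point $x\in G$. It *succeeds* if $f(x)\le v(\alpha)$ and $V(x)\le(1+\eta)\alpha$.

**Theorem 3:** *Let $0<\alpha\le1/10$, $0<\eta\le2^{-13}$ and $0<\beta\le1/8$.*

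(i) *If a procedure succeeds with probability at least $1-\beta$ on every feasible problem with $p$ variables that satisfies* (C) *and* (N), *then*
$$n\ge\frac c\alpha\left(\frac p{\eta^{3/2}}+\frac{\log(1/\beta)}{\eta^2}\right).$$

(ii) *If it does so on every feasible problem with $p$ variables that satisfies* (C) *and in which $Z$ has a log-concave density, then*
$$n\ge c\,\frac{p+\log(1/\beta)}{\alpha\eta^2}.$$

The proof uses only problems with a box $G$, a linear objective, and the constraint $x\ge Y$ for a vector $Y$ with independent components. Superfluous variables are fixed at $0$.

We write KL for the Kullback–Leibler divergence. The following lemma is an instance of Assouad's method [21, Chapter 2].

**Lemma 5:** *Let $q\ge1$ be an integer, $I\supset[0,w]$ a compact interval, $b,s,w>0$, $x^+=w$ and $x^-=0$. Let $F_\pm=e^{-H_\pm}$ be distribution functions such that*

(L 1) $H_\sigma(x)-H_\sigma(x^\sigma)+b(x-x^\sigma)\ge sb\,|x-x^\sigma|$ *for $x\in I$ and $\sigma=\pm$;*

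(L 2) $q\,(H_+(w)+H_-(0))=-\log(1-\alpha)$;

(L 3) $sbwq\ge32\eta\alpha$.

*For $\tau\in\{+,-\}^q$, let $Y_j$ and $Y_{q+j}$ have the laws $F_{\tau_j}$ and $F_{-\tau_j}$, all independent. Take $G=I^{2q}$ and $f(x)=\sum x_j$. These problems are feasible. If*
$$\kappa:=\mathrm{KL}(F_+,F_-)+\mathrm{KL}(F_-,F_+)\le\frac1{8n},$$
*then every procedure fails on one of them with probability greater than $1/4$.*

**Proof.** Let $x^\tau$ have the coordinates $x^{\tau_j}$ and $x^{-\tau_j}$ in the positions $j$ and $q+j$. By (L 2), $V(x^\tau)=\alpha$. A successful output $x$ therefore satisfies $f(x)\le f(x^\tau)$, and summation of (L 1) gives
$$sb\,\|x-x^\tau\|_1\le\log\frac{1-\alpha}{1-(1+\eta)\alpha}\le2\eta\alpha .$$
Guess $\tau_j=+$ exactly when $x_j>w/2$. On success, at most $4\eta\alpha/(sbw)\le q/8$ guesses are wrong. If the failure probability were at most $1/4$ for every $\tau$, the expected number of wrong guesses would be at most $11q/32$.

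On the other hand, by Pinsker's inequality, changing one $\tau_j$ changes the law of the sample by at most $\sqrt{n\kappa/2}\le1/4$ in total variation. For uniformly distributed $\tau$, each guess is thus wrong with probability at least $3/8$. As $3/8>11/32$, this is a contradiction. ∎

**Proof of Theorem 3.** We first note how (C) and (N) can be realized. Suppose that $F$ vanishes below $x_*$ and that $\Lambda=-\log(1-F)$ is continuous, concave and increasing on $[x_*,\infty)$. For a standard normal variable $Z$, the variable
$$Y=\min\{x\ge x_*\mid\Lambda(x)\ge-\log(1-\Phi(Z))\}$$
has the law $F$. Since $-\log(1-\Phi)$ is convex, the constraint $x\ge Y$ is closed and jointly convex in $(x,Z)$.

*The term with $\log(1/\beta)$.* Take $G=[0,1]$, $f(x)=x$, $x_*=0$ and $1-F(x)=\theta e^{-x}$ for $x\ge0$. Let $\theta=\alpha$ or $\theta=(1+2\eta)\alpha$. Both problems are feasible. Success requires the output $x=0$ in the first and excludes it in the second.

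The divergence of the second law from the first is that of two Bernoulli laws, and so it is at most $5\alpha\eta^2$. By the Bretagnolle–Huber inequality [21, Chapter 2], the two error probabilities add up to at least $\frac12e^{-5n\alpha\eta^2}$. Hence
$$n\ge\frac{\log(1/\beta)}{15\alpha\eta^2}.$$
This holds in both (i) and (ii), and it settles the case $p=1$. From now on let $p\ge2$ and $q=\lfloor p/2\rfloor$.

*The term with $p$ in* (i). Put $I=[-1,2]$, $x_*=-1$, $w=\sqrt{8\eta}\le1/32$ and $s=8w$. Define the nonincreasing hazard rates
$$\lambda_\pm=2\ \text{ on }[-1,0),\qquad\lambda_\pm=1\pm2s\ \text{ on }[0,w),\qquad\lambda_\pm=\tfrac12\ \text{ on }[w,\infty),$$
and put
$$1-F_\pm(x)=\theta\exp\Big(-\int_0^x\lambda_\pm\Big)\qquad(x\ge-1).$$
By continuity we can choose $\theta\in(0,e^{-2})$ so that (L 2) holds. Put $b=\theta/(1-\theta)$. From $\theta\le H_-(0)\le b$ and $H_+(w)\le H_-(0)$ we obtain $\theta\le2\alpha/q$ and $b\ge\alpha/(2q)$. This gives (L 3).

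To check (L 1), write $-H_\pm'=\lambda_\pm R_\pm$ with $R_\pm=(1-F_\pm)/F_\pm$. The function $R_\pm$ decreases and $R_\pm(0)=b$. On $[0,w]$ we have $-(\log R_\pm)'=\lambda_\pm/F_\pm\le4$, so there
$$-H_+'\ge(1+2s)e^{-s/2}b\ge(1+s)b,\qquad-H_-'\le(1-2s)b .$$
Moreover $-H'_\pm\ge2b$ on $[-1,0)$ and $-H_\pm'\le b/2$ on $(w,2]$. Thus $H_\sigma(x)+bx$ has slope at most $-sb$ to the left of $x^\sigma$ and at least $sb$ to the right. This is (L 1).

Finally, for $\sigma\ne\sigma'$,
$$\mathrm{KL}(F_\sigma,F_{\sigma'})=\int_0^w(1-F_\sigma)\Big(\lambda_\sigma\log\frac{\lambda_\sigma}{\lambda_{\sigma'}}-\lambda_\sigma+\lambda_{\sigma'}\Big)dx\le\theta\int_0^w\frac{(\lambda_+-\lambda_-)^2}{\lambda_{\sigma'}}\,dx\le32\,\theta ws^2 .$$
Therefore
$$\kappa\le C\alpha\eta^{3/2}/p,\tag{7}$$
and Lemma 5 gives $n\ge cp/(\alpha\eta^{3/2})$.

*The term with $p$ in* (ii). Put $w=1/4$, $I=[0,w]$ and $s=64\eta$. Let $F_\pm$ vanish on the negative half-line, and let $H_\pm(x)=\int_x^\infty\nu_\pm$ for $x\ge0$, where
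$$\nu_\pm=\theta(1\pm s)\ \text{ on }[0,\tfrac14),\qquad\nu_\pm=\theta(\tfrac12\mp s)\ \text{ on }[\tfrac14,\tfrac12),\qquad\nu_\pm=0\ \text{ on }[\tfrac12,\infty).$$
The functions $H_\pm$ are convex. If $Z$ is standard exponential, then $Y=\min\{x\ge0\mid H_\pm(x)\le Z\}$ has the law $F_\pm$, and the constraint $x\ge Y$ is closed and jointly convex.

Condition (L 2) determines a value $\theta\in[2\alpha/q,3\alpha/q]$. Then (L 1) and (L 3) hold with $b=\theta$. As before,
$$\mathrm{KL}(F_\sigma,F_{\sigma'})=\int_0^{1/2}F_\sigma\Big(\nu_\sigma\log\frac{\nu_\sigma}{\nu_{\sigma'}}-\nu_\sigma+\nu_{\sigma'}\Big)dx\le8\theta s^2 .$$
So $\kappa\le C\alpha\eta^2/p$, and Lemma 5 completes the proof. ∎

The problems constructed for (i) also show that the exponent $1/4$ in Theorem 2 cannot be increased.

**Corollary 2:** *Let $n,\alpha,p$ vary subject to* (A 2.1), $p\le k$ *and* $p/k^{1/4}\to\infty$. *There is a sequence of problems satisfying the assumptions of Theorem 2 for which*
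$$\liminf P\big\{V(x_n(\alpha))-\alpha>c\,\alpha(p/k)^{2/3}\big\}\ge\tfrac14 .$$
*In particular, $\sqrt{n/\alpha}\,(V(x_n(\alpha))-\alpha)$ is not bounded in probability.*

**Proof.** Put $\eta=c_0(p/k)^{2/3}$ and $\alpha_0=\alpha/(1+\eta/2)$. Use the problems from part (i) with $\alpha_0$ in place of $\alpha$. For a small absolute constant $c_0$ we have $\eta\le2^{-13}$ and, by (7), $n\kappa\le1/8$. So on one of these problems the procedure $x_n(\alpha)$, with an arbitrary output when $\Gamma_n(\alpha)=\emptyset$, fails with probability greater than $1/4$.

By Chebyshev's inequality,
$$P\{x_0(\alpha_0)\notin\Gamma_n(\alpha)\}\le\frac4{n\alpha_0\eta^2}\to0 .$$
Outside this event $f(x_n(\alpha))\le v(\alpha_0)$. Failure then means $V(x_n(\alpha))>(1+\eta)\alpha_0=\alpha+\eta\alpha_0/2$.

It remains to check (A 2.2). Condition (L 2) gives $1.9\,q\theta\le1.06\,\alpha_0$ and $(1-\theta)^{2q}\le1-\alpha_0$. Hence
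$$V(2,\dots,2)\le2q\theta/e\le\alpha/2,\qquad1>V(-1,\dots,-1)\ge1-(1-\alpha_0)^{e^2}>5\alpha/4 .$$
The point $(-1,\dots,-1)$ is the least element of $G$, so Lemma 2(i) yields (A 2.2). ∎

**Remarks:** 1. Theorem 1 and Theorem 3(i) together determine the optimal sample size up to an absolute factor, for $\alpha\le1/10$, $\eta\le2^{-13}$ and $\beta\le1/8$. The empirical approximation attains it. The constants have not been optimized.

2. The lower bounds concern procedures that do not know the law of the random constraint. They do not apply when that law is known up to finitely many parameters, as in the second part of [22].

3. Constraints that are bilinear in $x$ and $Z$ do not satisfy (C) and are not covered. We make no claim about the computational cost of solving $(P_{n,\alpha})$.
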